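# On the Sample Complexity of Testing Invariance

Claude

*Autonomous unpublished manuscript*

## Abstract

The IRMv2 penalty of Khezeli et al. (2021) vanishes exactly when all environments share a least-squares classifier. Evaluating it involves inverting the Gram matrix of the representation, which takes at least as many samples as the width $d$. We determine how far this cost can be reduced for a fixed representation, two environments and class-conditionally Gaussian features. The Gram matrices are unknown, and their spectra lie in a known interval with endpoint ratio $\kappa$.

First, we show that for fixed $\kappa$ and signal strength, deciding whether the two classifiers are equal or opposite takes $\Theta(d^{1-1/m})$ samples, where $m$ is the least integer with $\kappa<\cot^2(\pi/4m)$. Second, a zero penalty can be distinguished from a constant one with $o(d)$ samples if and only if $\kappa=o(\log^2 d)$. Both lower bounds hold even when the label is an exact linear function of the features in each environment.

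## 1 Introduction

Invariant Risk Minimization (IRM) looks for a representation on which one classifier is optimal in every environment (Arjovsky et al., 2019). Its first implementation, IRMv1, fixes a classifier and penalizes the gradient of the risk there. Rosenfeld et al. (2021) and Kamath et al. (2021) showed that this penalty can accept undesirable predictors. Khezeli et al. (2021) connected the example of Rosenfeld et al. to an ill-conditioned Gram matrix. They proposed IRMv2, which normalizes the gradient by that matrix and optimizes the classifier out.

Their analysis concerns population quantities. Computed from data, their formulas need at least $d$ samples per environment, since the empirical Gram matrices are otherwise singular. Learned representations are often much wider than a minibatch, so it matters whether some other estimator can avoid this cost.

The closest earlier work concerns the variance explained by a linear model in one environment. Dicker (2014) estimates it from $O(\sqrt d)$ samples when the covariance is known. For unknown covariance, Verzelen and Gassiat (2018) prove lower bounds by moment matching. Kong and Valiant (2018) give sublinear estimators by polynomial approximation, together with corresponding lower bounds. Their error bound at degree $k$ carries a factor $k^{O(k)}$, and their $\Omega(d)$ lower bound allows arbitrary conditioning.

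Those results do not settle whether exact invariance is hard to test. Under bounded conditioning, an explained variance of exactly zero can be tested with $O(\sqrt d)$ samples. For two samples, Gao and Wang (2022) test equality of dense regression vectors, but they assume a common design covariance and more than $d$ samples in total.

### 1.1 Contributions

We consider a fixed representation with class-conditionally Gaussian features in two environments. Both Gram spectra lie in a known interval with endpoint ratio $\kappa$.

Our main result concerns the most flagrant violation of invariance, in which the optimal classifier changes sign between the environments. For fixed $\kappa$ and signal strength, Theorem 1 gives the exact order of the number of samples needed to detect this. The first cases are as follows.

| Range of $\kappa$ | Samples per environment |
|---|---|
| $1<\kappa<3+2\sqrt2$ | $\Theta(d^{1/2})$ |
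| $3+2\sqrt2\le\kappa<7+4\sqrt3$ | $\Theta(d^{2/3})$ |
| $7+4\sqrt3\le\kappa<\cot^2(\pi/16)$ | $\Theta(d^{3/4})$ |

The thresholds solve an extremal problem for two noncommuting matrices. They disappear when the Gram matrices commute.

Our bounds also allow $\kappa$ to grow with $d$. Theorem 2 shows that a zero IRMv2 penalty can be distinguished from a constant one with $o(d)$ samples exactly when $\kappa=o(\log^2d)$. The plug-in evaluation of IRMv2 therefore has optimal order already at $\kappa=\log^2d$. At that same conditioning, a *supplied* classifier can be checked with $O(\sqrt d\log^4d)$ samples (Proposition 1). Optimizing the classifier out thus has a nearly quadratic statistical cost.

### 1.2 Organization

Section 2 reviews the penalties and presents the extremal example. Section 3 develops a test that matches the example. Section 4 states the sample complexity bounds, and Section 5 concludes. The proofs are in the appendices.

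## 2 Background: Invariance Penalties

### 2.1 IRMv1 and IRMv2

Fix a representation $\varphi$ with values in $\mathbb R^d$ and two environments $e\in\{1,2\}$ with labels $Y^e\in\{\pm1\}$. Let
$$V^e:=Y^e\varphi(X^e),\qquad \mu_e:=\mathbf E[V^e],\qquad \mathcal I_e:=\mathbf E[V^eV^{e\top}].$$
Then $\mathcal I_e$ is the Gram matrix of $\varphi$, and the squared-loss risk is $R_e(w)=\mathbf E(1-w^\top V^e)^2$. The risk is minimized at $w_e^\star=\mathcal I_e^{-1}\mu_e$. Its minimum is $1-q_e$, where
$$q_e:=w_e^{\star\top}\mathcal I_ew_e^\star\in[0,1].$$

The IRMv1 penalty at $w$ is $\|\nabla R_e(w)\|^2$, and the IRMv2 penalty is $\|\mathcal I_e^{1/2}(w-w_e^\star)\|^2$. Khezeli et al. (2021, Lemmas 1 and 2) identify the latter with the excess risk and evaluate it at the best common classifier. Averaging over environments gives
$$\rho(\varphi):=\min_w\ \frac12\sum_{e=1}^2\big(R_e(w)-R_e(w_e^\star)\big)\in[0,1].$$
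This quantity is zero if and only if $w_1^\star=w_2^\star$.

After rescaling $\varphi$, our spectral assumption reads
$$\|\mathcal I_e-I\|\le r:=\frac{\kappa-1}{\kappa+1},\qquad e=1,2,\tag{1}$$
where $\kappa>1$ and matrices carry the operator norm. For integers $m\ge1$, define
$$r_m:=\cos\frac{\pi}{2m},\qquad \kappa_m:=\frac{1+r_m}{1-r_m}=\cot^2\frac{\pi}{4m}.$$

### 2.2 The Role of the Two Gram Matrices

Let $L\ge0$, and let $u_0,\dots,u_L$ be the standard basis of $\mathbb R^{L+1}$. Let $\Delta$ be the Laplacian of a path, so that $x^\top\Delta x=\sum_{i=1}^L(x_i-x_{i-1})^2$. For $\alpha\in(0,1]$ and $s\in\{\pm1\}$, the *path example* is
$$V^1\sim\mathcal N(\alpha u_0,\ \Delta/2),\qquad V^2\sim\mathcal N(s\alpha u_L,\ \Delta/2).\tag{2}$$
The label enters at opposite ends of the path in the two environments. The noise cancels when all features are added.

**Lemma 1.** *The path example has the following properties.*

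1. *The classifiers are $w_1^\star=\mathbf 1/\alpha$ and $w_2^\star=sw_1^\star$, and $q_1=q_2=1$. If $s=-1$, then $\rho(\varphi)=2/(2+\alpha^2L)$.*
2. *If $\alpha=1$, then $\|\mathcal I_e-I\|=r_{L+1}$.*
3. *For every $\alpha\in(0,1]$, we have $\|\mathcal I_e-I\|\le1-\big((L+1)(\alpha^{-2}+2L)\big)^{-1}$.*

Both Gram matrices are tridiagonal and do not depend on $s$. Hence $\mu_1^\top M\mu_2=0$ whenever $M$ is a product of fewer than $L$ of them, and no such moment reveals $s$. Path Laplacians play a similar role in lower bounds for first-order optimization (Nesterov, 2004).

Noncommutativity is essential to the example. Suppose that $w_2^\star=sw_1^\star$ and that the Gram matrices commute. Then $s\mu_1^\top\mu_2\ge(1-r)q_1$, so the means alone reveal $s$ for every $\kappa$.

## 3 Iterate Correlation: A Test for Reversal

We now show that the path example is extremal. Under any better conditioning, one of the moments that vanish in that example must reveal the sign.

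Let $T_j$ be the Chebyshev polynomial defined by $T_j(\cos\theta)=\cos j\theta$. For a parameter $\sigma\ge1$ and $j\ge1$, set
$$a_j(x):=\frac{T_j(\sigma x)}{T_j(\sigma)},\qquad p_j(y):=\frac{1-a_j(1-y)}{y}.$$
Then $p_j$ is a polynomial of degree $j-1$. The $j$th Chebyshev iterate for the least-squares problem in environment $e$ is
$$w_{e,j}:=p_j(\mathcal I_e)\mu_e=w_e^\star-a_j(I-\mathcal I_e)w_e^\star.\tag{3}$$
For $m\ge2$, we correlate early iterates of one environment with late iterates of the other:
$$S_m:=\sum_{j=1}^{m-1}\gamma_j\langle w_{1,j},w_{2,m-j}\rangle,\qquad \gamma_j:=\frac{\sin(\pi j/m)}{\sum_{i=1}^{m-1}\sin(\pi i/m)}.$$

**Lemma 2.** *Assume (1) with $\kappa<\kappa_m$. Let $\sigma=r_m/r$ and $\delta:=1-r^2/r_m^2$. If $w_2^\star=sw_1^\star$ with $s\in\{\pm1\}$, then*
$$sS_m\ge\frac\delta2\|w_1^\star\|^2.$$

Lemma 2 needs no distributional assumption. Its threshold is exact, because the path example with $L=m-1$ and $\alpha=1$ has $\kappa=\kappa_m$ and $S_m=0$.

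To estimate the iterates we use U-statistics, following Kong and Valiant (2018). Given independent copies $V_1,\dots,V_n$ of $V^e$, let $U_{e,k}$ be the average of
$$V_{i_1}\langle V_{i_1},V_{i_2}\rangle\cdots\langle V_{i_{k-1}},V_{i_k}\rangle$$
over all ordered $k$-tuples of distinct indices. Its mean is $\mathcal I_e^{k-1}\mu_e$. Substituting these vectors for the monomials of $p_j(\mathcal I_e)\mu_e$ gives an unbiased estimator $\hat w_{e,j}$.

**Lemma 3.** *Suppose that $V^1$ and $V^2$ are finite mixtures of Gaussians, and that every component has second moment matrix at most $2I$. Let $i,j\ge1$ and $m=i+j$. Assume $2m\le d^{1/3}$ and $2m\le n\le d$. For independent samples and every $\sigma\ge1$,*
$$\operatorname{Var}\langle\hat w_{1,i},\hat w_{2,j}\rangle\le\frac3d\Big(\frac{C_1d}{n}\Big)^m,\qquad C_1:=81920.$$

> **Algorithm 1: Reversal test**
>
> **Input:** $n$ samples per environment, the bound $r$, and an integer $m$ with $r<r_m$.
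>
> 1. Compute $\hat w_{e,j}$ with $\sigma=r_m/r$, for $e=1,2$ and $1\le j<m$.
> 2. Compute $\hat S_m=\sum_j\gamma_j\langle\hat w_{1,j},\hat w_{2,m-j}\rangle$.
> 3. Output "invariant" if $\hat S_m>0$ and "reversed" otherwise.

## 4 Theoretical Results

### 4.1 Problem Setup

Let $\mathcal P(d,\kappa)$ be the set of pairs of environments that satisfy (1) and have
$$\varphi(X^e)=Y^e\mu_e+W^e,\qquad W^e\sim\mathcal N(0,\Sigma_e),$$
with $Y^e$ uniform on $\{\pm1\}$ and independent of $W^e$. The noise covariance $\Sigma_e$ may be singular. Equivalently, $V^e\sim\mathcal N(\mu_e,\Sigma_e)$ independently of $Y^e$. With balanced labels, every linear representation in the model of Khezeli et al. (2021, Section 4.1) has this form.

A test knows $d$, $\kappa$ and a parameter $\epsilon\in(0,1]$. It receives $n\ge1$ independent samples from each environment. It must be correct with probability at least $2/3$ on every member of $\mathcal P(d,\kappa)$ that satisfies either hypothesis. We study the least sufficient $n$ for two problems.

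- **Reversal**, with complexity $n_{\rm rev}(d,\kappa,\epsilon)$. Given that $q_1,q_2\ge\epsilon$, distinguish $w_2^\star=w_1^\star$ from $w_2^\star=-w_1^\star$.
- **Invariance**, with complexity $n_{\rm inv}(d,\kappa,\epsilon)$. Distinguish $\rho(\varphi)=0$ from $\rho(\varphi)\ge\epsilon$.

### 4.2 Detecting a Reversed Classifier

The next lemma turns the vanishing moments of the path example into a lower bound against all tests.

**Lemma 4.** *There is a universal $d_0$ with the following property. Let $d\ge d_0$ and $L\le\log d$, and suppose that the path example satisfies (1). Then there are two priors on $\mathcal P(d,\kappa)$, one for each $s$, obtained by appending independent centered noise features to (2) and rotating. With*
$$n=\big\lfloor10^{-4}d^{1-1/(L+2)}\big\rfloor$$
*samples per environment, the two resulting laws of the data have total variation distance less than $1/3$.*

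**Theorem 1.** *There are universal constants $c,C>0$ such that the following statements hold for every integer $m\ge2$, every $\kappa>1$ and every $\epsilon\in(0,1]$.*

*(a) If $\kappa\ge\kappa_{m-1}$, then for all $d$,*
$$n_{\rm rev}(d,\kappa,\epsilon)\ge c\,d^{1-1/m}.$$

*(b) If $\kappa<\kappa_m$ and $d\ge C^m(\epsilon\delta)^{-2}$, where $\delta=1-r^2/r_m^2$, then*
$$n_{\rm rev}(d,\kappa,\epsilon)\le C(\epsilon\delta)^{-2/m}d^{1-1/m}.$$

*In particular, for fixed $\epsilon$ and fixed $\kappa>1$ in $[\kappa_{m-1},\kappa_m)$, we have $n_{\rm rev}=\Theta(d^{1-1/m})$.*

### 4.3 Testing the IRMv2 Penalty

With $\alpha=1$, the reversed path example has penalty $2/(L+2)$. Taking $\alpha^2$ to be a small multiple of $1/L$ brings the penalty arbitrarily close to its maximum value of one, while the conditioning remains $O(L^2)$. This yields the lower bound in the next theorem.

**Theorem 2.** *For each $\epsilon\in(0,1)$ there are $c_\epsilon,C_\epsilon>0$ such that, for all $d\ge1$ and $\kappa>1$,*
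$$c_\epsilon\,d^{1-C_\epsilon/\sqrt\kappa}\ \le\ n_{\rm inv}(d,\kappa,\epsilon)\ \le\ C_\epsilon\,d^{1-c_\epsilon/\sqrt\kappa}.$$
*Hence, for fixed $\epsilon$ and $\kappa=\kappa(d)$, we have $n_{\rm inv}=o(d)$ if and only if $\kappa=o(\log^2d)$.*

For comparison, we record what the split-sample IRMv1 estimator of Arjovsky et al. (2019) achieves when a classifier is supplied. The calculation is standard.

**Proposition 1.** *Let $w$ be given. Over $\mathcal P(d,\kappa)$, the hypothesis $w_1^\star=w_2^\star=w$ can be distinguished from $\rho(\varphi)\ge\epsilon$ with $O(\kappa^2\sqrt d/\epsilon)$ samples per environment.*

## 5 Conclusion

Khezeli et al. (2021) showed that the Gram spectrum controls the relation between the two population penalties. For Gaussian features in two environments, it also controls how much data is needed to test invariance. The exponent for detecting a reversal jumps exactly at $\cot^2(\pi/4m)$. Conditioning of order $\log^2d$ already makes a linear number of samples necessary for testing the IRMv2 penalty.

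Our results treat a fixed representation and do not bound the cost of learning one. We have not optimized the constants or the running time. For general alternatives, the exact exponent in Theorem 2 remains open.

## References

M. Arjovsky, L. Bottou, I. Gulrajani, and D. Lopez-Paz. Invariant risk minimization. arXiv:1907.02893, 2019.

I. Diakonikolas, D. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *FOCS*, 2017.

L. Dicker. Variance estimation in high-dimensional linear models. *Biometrika*, 2014.

F. Gao and T. Wang. Two-sample testing of high-dimensional linear regression coefficients via complementary sketching. *Annals of Statistics*, 2022. arXiv:2011.13624.

P. Kamath, A. Tangella, D. Sutherland, and N. Srebro. Does invariant risk minimization capture invariance? In *AISTATS*, 2021.

K. Khezeli, A. Blaas, F. Soboczenski, N. Chia, and J. Kalantari. On invariance penalties for risk minimization. arXiv:2106.09777, 2021.

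W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. In *NeurIPS*, 2018. arXiv:1805.01626.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

E. Rosenfeld, P. Ravikumar, and A. Risteski. The risks of invariant risk minimization. In *ICLR*, 2021.

R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027, 2010.

N. Verzelen and E. Gassiat. Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli*, 2018. arXiv:1602.08006.

## A Mathematical Proofs

### A.1 Proof of Results in Section 2

*Proof of Lemma 1.* We have $R_e(x)=\frac12x^\top\Delta x+(1-\mu_e^\top x)^2$. This vanishes only at $\mathbf 1/\alpha$ for $e=1$, and only at $s\mathbf 1/\alpha$ for $e=2$. If $s=-1$, then
$$2\rho(\varphi)=\min_x\Big[(1-\alpha x_0)^2+\sum_{i=1}^L(x_{i-1}-x_i)^2+(1+\alpha x_L)^2\Big].$$
The $L+2$ quantities being squared obey the single constraint
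$$\frac{1-\alpha x_0}\alpha+\sum_{i=1}^L(x_{i-1}-x_i)+\frac{1+\alpha x_L}\alpha=\frac2\alpha.$$
The minimum is therefore $4\alpha^{-2}/(L+2\alpha^{-2})$. This proves part 1.

Reflecting the path exchanges the two Gram matrices, so it suffices to consider $\mathcal I_1=\Delta/2+\alpha^2u_0u_0^\top$. When $\alpha=1$,
$$(\mathcal I_1x)_i=x_i-\tfrac12(x_{i-1}+x_{i+1}),\qquad x_{-1}:=-x_0,\quad x_{L+1}:=x_L.$$
For $\theta=(2k-1)\pi/(2L+2)$ with $1\le k\le L+1$, the vector $x_i=\sin((i+\frac12)\theta)$ satisfies both boundary conditions. Its eigenvalue is $1-\cos\theta$. This proves part 2.

Decreasing $\alpha$ cannot increase any eigenvalue, so $\|\mathcal I_1-I\|=1-\lambda_{\min}(\mathcal I_1)$ for all $\alpha\le1$. Write $x_i$ as $x_0$ plus increments. Cauchy–Schwarz gives $x_i^2\le(\alpha^{-2}+2L)\,x^\top\mathcal I_1x$, and summing over $i$ proves part 3. ∎

### A.2 Proof of Results in Section 3

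*Proof of Lemma 2.* The statistic $S_m$ is linear in $w_2^\star$, so we may assume $w_1^\star=w_2^\star=w$. Let $\beta=\pi/m$. We use the classical identity
$$2(\cos t-\cos\beta)\sum_{j=1}^{m-1}\sin(j\beta)\cos(jt)=\sin\beta\,(1+\cos mt).$$
To verify it, expand $2\cos t\cos jt$ and collect terms. The coefficient of $\cos jt$ then vanishes for $0<j<m$.

Let $x=\cos(t/2)$ with $|x|<r_m$. Then $\cos t<\cos\beta$, so the sum in the identity is nonpositive. Since $T_j(x)^2=(1+\cos jt)/2$, continuity gives
$$\sum_j\gamma_jT_j(x)^2\le\tfrac12\qquad\text{for }|x|\le r_m.$$
Put $z_{e,j}=a_j(I-\mathcal I_e)w$. We have $\|\sigma(I-\mathcal I_e)\|\le r_m$ and $T_j(\sigma)\ge\sigma$. The spectral theorem therefore yields
$$\sum_j\gamma_j\|z_{e,j}\|^2\le\frac{\|w\|^2}{2\sigma^2}.$$
For any vectors $z$ and $z'$,
$$2\langle w-z,w-z'\rangle=\|w-z-z'\|^2+\|w\|^2-\|z\|^2-\|z'\|^2.$$
Apply this to $z_{1,j}$ and $z_{2,m-j}$, discard the first square, and average using $\gamma_j=\gamma_{m-j}$. By (3), the result is $2S_m\ge(1-\sigma^{-2})\|w\|^2$. ∎

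*Proof of Lemma 3.* We drop the environment index and first show that, for $k\le m$,
$$\operatorname{Cov}(U_k)\preceq d^{-1}(5120\,d/n)^kI.\tag{4}$$
Fix a unit vector $u$. For a tuple $\mathbf i$, let $h_{\mathbf i}$ be the inner product of $u$ with the corresponding summand of $U_k$. Disjoint tuples give independent terms. For all other pairs, $\operatorname{Cov}(h_{\mathbf i},h_{\mathbf j})\le\mathbf E[h_{\mathbf i}h_{\mathbf j}]$, because the two means are equal.

Suppose that $\mathbf i$ and $\mathbf j$ share $t\ge1$ indices. Each tuple orders the shared indices. Call a pair of shared indices a *break* if it is adjacent in the order from $\mathbf j$ but not in the order from $\mathbf i$. Let $b$ be the number of breaks.

Integrate out the unshared samples. This leaves $2(t-1)$ bilinear factors of the form $V_i^\top\mathcal I^aV_{i'}$ with $i\ne i'$, and at most four linear factors. Each shared sample occurs at most four times.

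Condition on the mixture components and apply Isserlis' formula. It produces at most $10^t$ terms. In each term, some occurrences of a sample are paired through its covariance and the others are replaced by its mean. Each term is then a product of traces and scalars of the form $x^\top My$. Apart from $u$, it involves at most $4k$ matrices and vectors, each of norm at most $2$. Its absolute value is thus at most $16^kd^{\ell}$, where $\ell$ is the number of traces.

Every trace uses at least two bilinear factors. It uses exactly two only if they join the same two indices, and there are $t-1-b$ such pairs of factors. Hence
$$\ell\le(t-1-b)+2b/3=t-1-b/3.$$

Now fix $\mathbf i$ and count the tuples $\mathbf j$. There are $\binom kt^2$ choices of the shared indices and their positions, and at most $n^{k-t}$ choices of the other indices. An order with $b$ breaks is determined by the positions of the breaks and by the start and direction of each of its $b+1$ runs. There are therefore at most $\binom{t-1}b(2t)^{b+1}$ such orders, and
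$$\sum_b\binom{t-1}b(2t)^{b+1}d^{-b/3}=2t(1+2td^{-1/3})^{t-1}\le4^t.$$
The total number of tuples is at least $(n/2)^k$. Since $n\le d$,
$$\operatorname{Var}(u^\top U_k)\le32^k\sum_{t=1}^k\binom kt^240^t\frac{d^{t-1}}{n^t}\le\frac1d\Big(\frac{5120\,d}n\Big)^k.$$
This proves (4).

Let $x_1,\dots,x_j\in(-1,1)$ be the roots of $a_j$. The absolute values of the coefficients of $a_j(1-y)$ sum to $\prod_l(2-x_l)/(1-x_l)$. The nonzero roots come in pairs $\pm x$, and each pair contributes $(4-x^2)/(1-x^2)$, which increases with $|x|$. The product is therefore largest at $\sigma=1$, where it equals $T_j(2)\le4^j$.

It follows that $\|w_{e,j}\|\le8^j$ and $\operatorname{Cov}(\hat w_{e,j})\preceq d^{-1}(C_1d/n)^jI$. Independent vectors with means $x,y$ and covariances $A,B$ have an inner product with variance $\operatorname{tr}(AB)+x^\top Bx+y^\top Ay$. Here each of these three terms is at most $d^{-1}(C_1d/n)^m$. ∎

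### A.3 Proof of Results in Section 4

Lemma 4 is proved in Appendix B. Appending independent centered features and rotating preserve $q_e$, $\rho(\varphi)$ and the relation $w_2^\star=sw_1^\star$. A test whose two error probabilities are at most $1/3$ requires total variation distance at least $1/3$. In both lower bounds, the case $d<d_0$ is covered by decreasing the leading constant.

*Proof of Theorem 1.* For (a), take $\alpha=1$ and $L=\min\{m-2,\lfloor\log d\rfloor\}$. Lemma 1 gives (1) and $q_e=1$, so Lemma 4 applies. If $L=m-2$, it gives the claim directly. Otherwise $d^{-1/(L+2)}\ge\exp(-1)$, and it gives $n_{\rm rev}\ge cd$.

For (b), let $C=13C_1$ and run Algorithm 1 with
$$n=\big\lceil12C_1(\epsilon\delta)^{-2/m}d^{1-1/m}\big\rceil.$$
The assumption on $d$ ensures that $2m\le d^{1/3}\le n\le d$. Since $\hat S_m$ is a convex combination of inner products, Lemma 3 gives $\operatorname{Var}\hat S_m\le(\epsilon\delta)^2/48$. Since $\epsilon\le q_1\le2\|w_1^\star\|^2$, Lemma 2 gives $sS_m\ge\epsilon\delta/4$. Chebyshev's inequality bounds the error probability by $1/3$. ∎

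*Proof of Theorem 2.* For the lower bound, let
$$L=\Big\lfloor\min\Big\{\sqrt{(1-\epsilon)\kappa/12},\ \log d\Big\}\Big\rfloor.$$
If $L=0$, take $\alpha=1$. Then $\mathcal I_e=I$, and the reversed example has penalty $1$. If $L\ge1$, take $\alpha^2=(1-\epsilon)/L$. The reversed example then has penalty $2/(3-\epsilon)\ge\epsilon$, and Lemma 1 gives
$$\|\mathcal I_e-I\|\le1-\frac{1-\epsilon}{6L^2}\le1-\frac2\kappa\le r.$$
Lemma 4 now gives the lower bound as in Theorem 1(a), with exponent $1-\sqrt{12/((1-\epsilon)\kappa)}$.

For the upper bound, let environment $0$ be the equal mixture of the two environments. It satisfies (1), we can simulate samples from it, and
$$\rho(\varphi)=\tfrac12(q_1+q_2)-q_0.$$
It suffices to estimate each $q_e$ within $\epsilon/5$ and compare the resulting penalty with $\epsilon/2$.

Take $\sigma=1/r$ and $k=\lceil\frac12\sqrt\kappa\log(20/\epsilon)\rceil$. On $[-r,r]$,
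$$|a_k|\le\frac1{T_k(1/r)}\le2\exp(-2k/\sqrt\kappa)\le\frac{\epsilon}{10}.$$
Since $w_{e,1}=\mu_e$ and $q_e\le1$, equation (3) gives $|q_e-\langle w_{e,1},w_{e,k}\rangle|\le\epsilon/10$. Set
$$m=k+1,\qquad n=\big\lceil60C_1\epsilon^{-1}d^{1-1/m}\big\rceil.$$

Suppose first that $n\le d$. Then $d\ge(60C_1)^m$, so Lemma 3 applies to two independent samples of size $n$ from environment $e$. The estimate of $\langle w_{e,1},w_{e,k}\rangle$ has variance at most $\epsilon^2/1200$. With probability at least $3/4$, all three estimates are within $\epsilon/10$ of their means. This uses $O(n)$ samples.

Suppose instead that $n>d$. We use the following standard fact (Vershynin, 2010, Theorem 5.39). For independent isotropic vectors in $\mathbb R^{d+1}$ with bounded sub-Gaussian norm, $O(d/\epsilon^2)$ samples bring the empirical second moment within $\epsilon/5$ of the identity in operator norm, with probability at least $5/6$.

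Write $V^e=\mu_e+\Sigma_e^{1/2}g$ with $g$ standard Gaussian, and apply this fact to $(1,g)$. The residual $1-w^\top V^e$ is linear in that vector. Hence, with probability at least $2/3$, both empirical risks are within a factor $1\pm\epsilon/5$ of the true risks for all $w$. The same holds for their average. The three empirical minima then estimate $1-q_e$ within $\epsilon/5$.

In both cases $O(n/\epsilon^2)$ samples suffice, and $m=O_\epsilon(\sqrt\kappa)$. The final assertion of the theorem follows by dividing both bounds by $d$. ∎

*Proof of Proposition 1.* We have $\lambda_{\min}(\mathcal I_e)\ge1/\kappa$, so every optimal classifier satisfies $\|w\|^2\le\kappa$. Reject if this fails.

Otherwise consider $V^e(1-w^\top V^e)$, whose mean is $g_e=\mathcal I_e(w_e^\star-w)$. Every Gaussian variable $Z$ satisfies $\mathbf EZ^4\le3(\mathbf EZ^2)^2$. By Cauchy–Schwarz, the covariance of this vector is thus at most $6R_e(w)I\preceq36\kappa I$.

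Let $\Gamma=\|g_1\|^2+\|g_2\|^2$. It is zero under the first hypothesis and at least $\epsilon/\kappa$ under the second. Inner products of half-sample means estimate $\Gamma$ without bias and with variance $O(\kappa\Gamma/n+\kappa^2d/n^2)$. Threshold the estimate at $\epsilon/(2\kappa)$ and apply Chebyshev's inequality. ∎

## B Hiding the Path Example

This appendix proves Lemma 4. Put $N=2n$ and $D=\lfloor d/4\rfloor$. For large enough $d_0$,
$$D\ge d/5\ge256N,\qquad N\ge\max\{2,L\},\qquad D\ge\max\{L^2,3L+1\}.$$

### B.1 Smoothing by Noise Features

We identify finite signed measures on symmetric $N\times N$ matrices with their Fourier transforms, which are functions of a symmetric matrix $\Theta$. Write $\|\cdot\|_*$ for the total variation norm of the underlying measure. This norm is submultiplicative, and probability laws have norm one.

For $z\sim\mathcal N(v,\lambda I_N)$ with $\lambda\ge0$, the transform of $zz^\top$ is $\chi_\lambda\exp F_\lambda(vv^\top)$, where
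$$\chi_\lambda:=\det(I-2i\lambda\Theta)^{-1/2},\qquad F_\lambda(\Omega):=i\operatorname{tr}\big[\Omega\Theta(I-2i\lambda\Theta)^{-1}\big].$$
Let $\mathbf 1_1,\mathbf 1_2\in\mathbb R^N$ indicate the samples from the two environments. Define
$$H:=\mathbf 1_1\mathbf 1_2^\top+\mathbf 1_2\mathbf 1_1^\top,\qquad f_\lambda:=F_\lambda(H),\qquad \omega:=\chi_1^{D-1}.$$

**Lemma 5.** *We have $\|\omega f_0\|_*\le3N/\sqrt D$. Moreover, there are transforms $E_k$, independent of $\lambda$, such that*
$$\omega^2\chi_\lambda(f_\lambda-f_0)=\sum_{k\ge0}(\lambda-1)^kE_k\qquad(0\le\lambda<2)$$
*and*
$$\sum_{k\ge l}\|E_k\|_*\le\frac{10N}{\sqrt D}\Big(\frac{192N}D\Big)^{l/2}\qquad(0\le l\le N).$$

*Proof.* We average a Hermite expansion over a hidden direction, a device used by Diakonikolas et al. (2017).

Let $\nu_\lambda$ be the density of $\mathcal N(0,\lambda I_N)$, and let $\mathbf G$ be an $N\times D$ standard Gaussian matrix. For $h\in L^2(\nu_1)$ and a unit vector $u$, define the signed measure
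$$\mathcal Th(B):=\mathbf E\big[h(\mathbf Gu)\,1\{\mathbf G\mathbf G^\top\in B\}\big].$$
It does not depend on $u$, and $\|\mathcal Th\|_*\le\|h\|_2$. Its transform is $\omega\int\exp(ix^\top\Theta x)h(x)\nu_1(x)\,dx$.

Suppose that $h$ is a combination of Hermite polynomials of total degree exactly $2k$. Then $\mathbf E[h(\mathbf Gu)h(\mathbf Gu')]=(u^\top u')^{2k}\|h\|_2^2$. Averaging the definition of $\mathcal Th$ over a uniform $u$ and applying Cauchy–Schwarz gives
$$\|\mathcal Th\|_*^2\le\|h\|_2^2\,\mathbf E(u^\top u')^{2k}=\|h\|_2^2\,\frac{(1/2)_k}{(D/2)_k},\tag{5}$$
where $(a)_k$ is the rising factorial.

For $h=\sum_\beta h_\beta\mathrm{He}_\beta$, we have $\|h\|_2^2=\sum_\beta\beta!\,h_\beta^2$. The coefficients have the generating function
$$\sum_\beta h_\beta\theta^\beta=\int h(x)\exp(\theta^\top x-\|\theta\|^2/2)\,\nu_1(x)\,dx.$$
For $0<\lambda<2$, the function $\nu_\lambda/\nu_1$ has generating function $\exp((\lambda-1)\|\theta\|^2/2)$ and squared norm $(1-(\lambda-1)^2)^{-N/2}$. Hence
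$$\nu_\lambda/\nu_1=\sum_k(\lambda-1)^kh^{(k)},\qquad \|h^{(k)}\|_2^2=\frac{(N/2)_k}{k!},$$
where $h^{(k)}$ has Hermite degree $2k$. By (5),
$$\omega\chi_\lambda=\sum_k(\lambda-1)^kA_k,\qquad \|A_k\|_*\le b_k:=\sqrt{\frac{(N/2)_k}{(D/2)_k}}.\tag{6}$$

Differentiating twice with respect to the Gaussian mean shows that $\omega\chi_\lambda F_\lambda(vv^\top)$ is the transform of $\mathcal T\big(\partial_v^2\nu_\lambda/(2\nu_1)\big)$. This operation multiplies the generating function by $(v^\top\theta)^2/2$. Taking $v$ along a coordinate axis, we see that the $k$th coefficient now has Hermite degree $2k+2$ and norm at most $(k+1)\|v\|^2\|h^{(k)}\|_2$.

Passing from $k$ to $k+1$ multiplies the ratio in (5) by at most $2(k+1)/D$. Also, $H=\frac12(v_+v_+^\top-v_-v_-^\top)$ for $v_\pm=\mathbf 1_1\pm\mathbf 1_2$, and $\|v_\pm\|^2=N$. Therefore
$$\omega\chi_\lambda f_\lambda=\sum_k(\lambda-1)^kB_k,\qquad \|B_k\|_*\le\frac{\sqrt2N}{\sqrt D}(k+1)^2b_k.\tag{7}$$

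The sequence $(k+1)^4b_k$ is nonincreasing, because
$$\Big(1+\frac1{k+1}\Big)^8\le1+\frac{255}{k+1}\le\frac{D+2k}{N+2k}=\frac{b_k^2}{b_{k+1}^2}.$$
For $l\le N$, it follows that
$$\sum_{k\ge l}(k+1)^2b_k\le2(l+1)^3b_l\le2\cdot8^l(3N/D)^{l/2}.\tag{8}$$
In particular, the series in (6) and (7) converge uniformly in $\lambda$, and both identities extend to $\lambda=0$ by continuity. Since $\chi_0=1$, we obtain $\|\omega f_0\|_*\le2\sqrt2N/\sqrt D$.

Finally, set $E_k=\omega B_k-\omega f_0A_k$. Then $\|E_k\|_*\le5(k+1)^2b_kN/\sqrt D$, and (8) completes the proof. ∎

### B.2 Proof of Lemma 4

**The priors.** The matrix $\Delta/2$ has eigenvalues $\lambda_j=1-\cos(\pi j/(L+1))$ for $0\le j\le L$. Its orthonormal eigenvectors are $\psi_0=\mathbf 1/\sqrt{L+1}$ and
$$\psi_j(i)=\sqrt{\tfrac2{L+1}}\cos\frac{\pi j(i+1/2)}{L+1},\qquad j\ge1.$$
Set $c_j=\psi_j(0)\psi_j(L)$. Then
$$\sum_j|c_j|\le1,\qquad \sum_jc_j^2\le\frac2{L+1},\qquad \sum_jc_j(\lambda_j-1)^k=0\quad(0\le k<L).\tag{9}$$
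The first bound is Cauchy–Schwarz, and the second uses $|c_j|\le2/(L+1)$. The last sum equals $u_0^\top(\Delta/2-I)^ku_L$, which vanishes because $\Delta$ is tridiagonal.

Append independent centered Gaussian features, with the same variances in both environments, as follows.

1. For each $1\le j\le L$, append two features of variance $\lambda_j$.
2. For each $1\le j\le L$, append $K=\lfloor D/L\rfloor$ further features. The prior chooses the variance of each to be $\lambda_j$ or $1$ by an independent fair coin.
3. Give the remaining features variance $1$. There are at least $2D$ of them.

Then apply a uniformly random orthogonal map of $\mathbb R^d$.

By the proof of Lemma 1, $\lambda_{\min}(\mathcal I_1)\le1-r_{L+1}$. Assumption (1) thus forces $r\ge r_{L+1}\ge|\lambda_j-1|$ for $j\ge1$. Both priors are therefore supported on $\mathcal P(d,\kappa)$.

**Reduction to inner products.** Let $Z$ be the $N\times d$ matrix of sampled vectors $V^e$ before rotation. The labels are independent of $Z$, and their law does not depend on $s$. Given $Z$, the law of the rotated matrix depends only on $ZZ^\top$. It therefore suffices to compare the two laws of $ZZ^\top$.

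In the eigenbasis of the noise, the columns of $Z$ are independent. The $j$th path column has law $\mathcal N(v_j^s,\lambda_jI_N)$, where
$$v_j^s=\alpha\big(\psi_j(0)\mathbf 1_1+s\psi_j(L)\mathbf 1_2\big).$$
For $t\in[-1,1]$, put
$$\Omega_j(t)=\tfrac{1+t}2v_j^+v_j^{+\top}+\tfrac{1-t}2v_j^-v_j^{-\top}.$$
Its derivative in $t$ is $\alpha^2c_jH$. Under the prior with sign $s$, the transform of $ZZ^\top$ is $\Psi_s=\chi_1\omega^2\,\Pi\,\Xi_s$, where
$$\Pi=\prod_{j=1}^L\chi_{\lambda_j}\Big(\frac{\chi_{\lambda_j}+\chi_1}2\Big)^K,\qquad \Xi_t=\chi_1^{J}\prod_{j=0}^L\chi_{\lambda_j}^2\exp F_{\lambda_j}(\Omega_j(t)).$$
Here $J\ge0$ counts the unit-variance features not yet accounted for, and we have used $\chi_0=1$.

Every $\Xi_t$ is a probability transform, since $\Omega_j(t)$ can be realized by the means of two Gaussian columns. Differentiating in $t$ gives
$$\Psi_1-\Psi_{-1}=\alpha^2Q\int_{-1}^1\Xi_t\,dt,\qquad Q:=\chi_1\omega^2\,\Pi\sum_{j=0}^Lc_jf_{\lambda_j}.$$
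The total variation distance $\frac12\|\Psi_1-\Psi_{-1}\|_*$ is thus at most $\|Q\|_*$. If $L=0$, Lemma 5 gives $\|Q\|_*\le3N/\sqrt D<1/3$, and we are done. Assume from now on that $L\ge1$.

**Changing one variance.** For $j\ge1$, let $\Pi_j=\Pi\chi_1/\chi_{\lambda_j}$. We claim that any real numbers $y_j$ with $|y_j|\le|c_j|$ satisfy
$$\Big\|\sum_{j=1}^Ly_j(\Pi_j-\Pi)\Big\|_*\le\frac6{\sqrt D}.\tag{10}$$

Both $\Pi$ and $\Pi_j$ are mixtures of the probability transforms $\prod_{l=1}^L\chi_{\lambda_l}^{M_l}\chi_1^{K+1-M_l}$. As a reference law, let the $M_l$ be independent $\mathrm{Binomial}(K+1,\frac12)$ variables. The variables $\xi_l=2M_l/(K+1)-1$ then have mean zero and variance $\tau=1/(K+1)\le L/D$.

Relative to this law, the mixing density of $\Pi$ is $\prod_l(1+\xi_l)$, and that of $\Pi_j$ is $(1-\xi_j)\prod_{l\ne j}(1+\xi_l)$. The square of the left side of (10) is therefore at most
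$$4\,\mathbf E\Big[\sum_jy_j\xi_j\prod_{l\ne j}(1+\xi_l)\Big]^2\le4(1+\tau)^L\Big(\tau\sum_jy_j^2+\tau^2\Big(\sum_j|y_j|\Big)^2\Big).$$
By (9) and $L^2\le D$, this is at most $36/D$, which proves (10).

**Cancellation.** We have $\sum_jc_j=0$ and $\chi_1\Pi=\chi_{\lambda_j}\Pi_j$. Hence
$$Q=\sum_{j=1}^Lc_j\Pi_j\,\omega^2\chi_{\lambda_j}(f_{\lambda_j}-f_0).$$
Write $\Pi_j=\Pi+(\Pi_j-\Pi)$. In the part containing $\Pi$, we may include the term $j=0$, which is zero. Expanding by Lemma 5 gives
$$Q=\Pi\sum_{k\ge0}E_k\sum_{j=0}^Lc_j(\lambda_j-1)^k+\sum_{k\ge0}E_k\sum_{j=1}^Lc_j(\lambda_j-1)^k(\Pi_j-\Pi).$$
By (9), the first inner sum vanishes for $k<L$ and has absolute value at most one otherwise. The second inner sum is bounded by (10). Lemma 5, applied with $l=L$ and with $l=0$, now gives
$$\|Q\|_*\le\frac{10N}{\sqrt D}\Big(\frac{192N}D\Big)^{L/2}+\frac{60N}D\le\sqrt d\,\Big(\frac{1920\,n}d\Big)^{(L+2)/2}+\frac{600\,n}d.$$
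Since $n\le10^{-4}d^{1-1/(L+2)}$, the right side is at most $0.192+0.06<1/3$. ∎
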